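# The Multi-Class Distance Constrained Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study trees whose terminals are divided into classes, where an arbitrary symmetric integer matrix $D$ bounds the number of hops between any two classes. We prove that every feasible tree has a set of at most $\kappa$ centers, at pairwise distance at most $\delta/2$, that certifies all bounds. Here $\kappa$ is the largest size of a uniquely optimal perfect matching of classes, and $\delta$ measures the failure of the four-point condition for $-D$. If $D$ is metric, that is, positive and satisfying the triangle inequality, both values are attained after scaling.

We then consider layered graph models in which each tree edge uses one copy and side constraints depend only on node degrees in the layers. For a fixed metric matrix scaled by $t\to\infty$, the smallest such model has $\Theta(t)$ copies of each edge if $\delta=0$, and $\Theta(t^2)$ otherwise. In this sense three dimensions suffice for any number of classes. If every side constraint concerns a single node, the exponent is instead a variant of the tropical rank of $D$.

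Finally, the least achievable violation of the bounds can be approximated within an additive $\lfloor\delta/2\rfloor$. For every fixed $D$ this is best possible unless P = NP. For fixed metric $D$ with entries at least four, feasibility is polynomial if $\delta\le1$ and NP-complete otherwise.

**Keywords** Networks/graphs: tree algorithms · Integer programming: formulations · Layered graphs · Four-point condition

**Mathematics Subject Classification** 90C11 · 90C27 · 90C60

## 1 Introduction and Motivation

The diameter constrained spanning tree problem (DMSTP) asks for a cheapest spanning tree in which no two nodes are more than a given number of edges apart. Its most successful models replace the constraints on all pairs by constraints on the distance to a central node or edge. The tree can then be directed away from this center and embedded in a layered graph [10].

Gouveia, Leitner and Ljubić [7] considered two classes of nodes with different latency requirements (2-DMSTP). They showed that a solution has two centers joined by a short path, and they modeled it on a three-dimensional layered graph. They close by proposing an extension to more classes and a model without explicit distance constraints. They also claim, without proof, that an ordinary layered graph cannot express more complicated distance constraints. A general question lies behind these remarks: how many centers, and how many dimensions, does a given system of pairwise bounds need?

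We study this question for the *Multi-Class Distance Constrained Steiner Tree Problem*. The input is a connected graph $G=(V,E)$ on $n$ nodes with costs $c_e\ge0$, disjoint and possibly empty *classes* $P_1,\dots,P_k\subseteq V$, and a symmetric integer $k\times k$ matrix $D$. The nodes in the classes are the *terminals*, and there are at least two of them. A *Steiner tree* is a tree in $G$ that contains all terminals and has only terminals as leaves. It is *feasible* if

$$d(u,v)\le D_{ij}\qquad\text{for all } i,j,\ u\in P_i,\ v\in P_j,$$

where $d$ counts the edges of the tree path. We seek a feasible tree of minimum cost. Spanning tree problems are the case in which all nodes are terminals.

We call $D$ *metric* if its entries are positive and $D_{il}\le D_{ij}+D_{jl}$ for all $i,j,l$. Every instance with positive bounds can be brought into this form. Indeed, deleting empty classes and taking the shortest path closure of $D$ does not change the feasible trees. We write $D_{\min}$ and $D_{\max}$ for the smallest and largest entries.

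**Our Contribution** The answers are given by three parameters $\delta$, $\kappa$ and $\rho$ of the matrix, defined in Section 1.2.

(a) *Graph theoretical results* (Theorem 1). Every feasible tree has a center set of at most $\kappa$ points, pairwise at most $\delta/2$ apart. For every metric matrix, both bounds are attained after scaling.

(b) *Layered graph models* (Theorem 2). For every metric matrix we determine the order of growth, under scaling, of the smallest layered model as defined in Section 3. Two dimensions suffice exactly when $\delta=0$, and three always suffice. If no side constraint may couple different nodes, exactly $\rho+1$ dimensions are needed. In particular, a precise form of the claim in [7] holds already for the 2-DMSTP.

(c) *Complexity* (Theorem 3 and Corollary 1). For every fixed matrix, $\lfloor\delta/2\rfloor$ is the exact threshold for additive approximation of the least violation. For fixed metric matrices with $D_{\min}\ge4$ there is a dichotomy. If $\delta\le1$, feasibility is polynomial and the cost can be approximated within $O(\log n)$. If $\delta\ge2$, feasibility is NP-complete.

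**Outline of the Paper** The rest of this section reviews earlier work and defines the parameters. Sections 2, 3 and 4 prove (a), (b) and (c), respectively.

### 1.1 Related Literature

Layered graphs for the DMSTP are due to Gouveia et al. [10]; see [9] for a survey. Beyond a single diameter bound, the closest models are those for two levels [7] and for multiple roots [8]. The latter use one layered graph per root. Our three-dimensional graph extends the construction in [7] from a central path to a central tree. We know of no earlier lower bound on the dimension of such models.

A minimum diameter spanning tree can be found as a shortest path tree from a point on an edge (Hassin and Tamir [12]). Krumme and Fragopoulou [16] and McMahan and Proskurowski [17] gave polynomial algorithms for minimizing the largest distance between sources and sinks. These problems have $\delta=0$. Section 4 uses the shortest path tree method and determines how far it reaches. With the matrix as part of the input, our feasibility problem contains the NP-complete tree spanner problem [2].

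We borrow several tools. Formula (3) below is classical in location theory, cf. Handler [11]. Centers that serve pairs of points of a given tree, and the associated covering duality, appear in the round-trip problems of Kolen [14]. The tightness of $\kappa$ relies on a duality theorem for matchings by Petrache and Züst [18]. The labels in Section 3.3 are essentially points of a tropical polytope. We count them through their graphs of tight inequalities, as in Develin and Sturmfels [5] and Hirai and Koichi [13]. The cut-and-paste argument of that section is standard for proof labeling schemes [15].

### 1.2 Three Parameters of a Requirement Matrix

The *four-point defect* of $D$ is

$$\delta(D)=\max_{i,i',j,j'}\Big(\min\{D_{ij}+D_{i'j'},\,D_{ij'}+D_{i'j}\}-D_{ii'}-D_{jj'}\Big),\tag{1}$$

where classes may repeat. Thus $\delta\ge0$, with equality exactly when $-D$ satisfies the four-point condition of Buneman [1].

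Next, take a list of $2\nu$ classes, again with repetitions allowed, and weight the complete graph on its items by $D$. Let $\kappa(D)$ be the largest $\nu$ for which some list has a *unique* minimum-weight perfect matching. Two edges of such a matching cannot contain the same class, since these two items could be exchanged. Hence $\kappa\le k$. Moreover, $\kappa=1$ exactly when $\delta=0$.

Finally, for metric $D$, let $\rho(D)$ be the largest $\nu$ for which there are classes $i_s,j_s$ and positive reals $a_s,b_s$, $1\le s\le\nu$, with

$$a_s+b_s=D_{i_sj_s},\qquad a_s+b_{s'}<D_{i_sj_{s'}}\quad(s\ne s').\tag{2}$$

These conditions force the classes $i_s$ to be distinct, so $\rho\le k$. Without the positivity requirement they define the tropical rank of $D$ [4].

Scaling $D$ by $t$ multiplies $\delta$ by $t$ and preserves $\kappa$ and $\rho$. Adding a constant to all entries preserves $\delta$ and $\kappa$. Three examples illustrate the parameters.

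- For two classes, $\delta=\max\{0,\,2D_{12}-D_{11}-D_{22}\}$.
- The *$k$-level matrix* is $D_{ij}=\max\{B_i,B_j\}$ with $0<B_1<\dots<B_k$. It has $\delta=B_k-B_1$ and $\kappa=\rho=k$. To see the latter, list every class twice, and take $i_s=j_s=s$ and $a_s=b_s=B_s/2$ in (2). The 2-DMSTP has $k=2$.
- If $D$ is a constant minus a tree metric on the classes, then $\delta=0$ and $\kappa=1$, however large $k$ is.

## 2 Graph Theoretical Properties of Feasible Trees

This section determines how many centers a feasible tree needs and how far apart they must be.

**Notation and Definitions.** We regard a tree $T$ as a union of unit segments, so its points include the interior points of edges. We ignore empty classes, whose deletion increases neither $\delta$ nor $\kappa$. The *eccentricity* of a point $z$ with respect to class $i$ is $\varepsilon_i(z)=\max_{u\in P_i}d(z,u)$.

Let $m_i$ be the midpoint of a longest path between two terminals of $P_i$, and let $r_i$ be half its length. All of $P_i$ lies within $r_i$ of $m_i$. From any point $z$, one of the two ends of this path is reached through $m_i$. Therefore

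$$\varepsilon_i(z)=r_i+d(z,m_i).\tag{3}$$

Applying (3) twice shows that the largest distance between $P_i$ and $P_j$ is $r_i+r_j+d(m_i,m_j)$. Define

$$Z_{ij}=\{z\in T:\ \varepsilon_i(z)+\varepsilon_j(z)\le D_{ij}\}.$$

A *center set* is a set of points that meets every $Z_{ij}$. The subtree it spans is a *central tree*. A tree with a center set is feasible, because each pair of terminals meets its bound even when routed through a suitable center.

Conversely, let $T$ be feasible. By (3), $Z_{ij}$ consists of all points within a certain nonnegative distance of the path from $m_i$ to $m_j$. It is thus a closed subtree containing $m_i$ and $m_j$. Its defining inequality is tight at its boundary points in $T$. On each edge, $\varepsilon_i+\varepsilon_j$ is a maximum of linear functions with slopes in $\{0,\pm2\}$ and integer values at the nodes. Hence $Z_{ij}$ ends only at nodes or edge midpoints.

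**Theorem 1**

*(i) For any matrix $D$, every feasible tree has a center set of at most $\kappa(D)$ nodes or edge midpoints, any two of which are at distance at most $\delta(D)/2$.*

*(ii) Let $D$ be metric and let $t$ be a sufficiently large even integer. For the matrix $tD$, some feasible tree has no center set with fewer than $\kappa(D)$ points, and some feasible tree has no center set of diameter less than $\delta(tD)/2$.*

For one class, part (i) is the usual central node or central edge property. For two levels, it gives two centers at most $(B_2-B_1)/2$ apart, in agreement with [7, Proposition 1]. We prove the two parts in turn.

### 2.1 Number of Centers and Distance Between Them

Throughout this subsection, $T$ is feasible.

**Lemma 1** *If $Z_{i_1j_1},\dots,Z_{i_\nu j_\nu}$ are pairwise disjoint, then $\nu\le\kappa(D)$.*

*Proof* Write $Z_s=Z_{i_sj_s}$, and let $\pi_s$ map each point of $T$ to its nearest point in $Z_s$. On the list $i_1,j_1,\dots,i_\nu,j_\nu$, let $M$ be the matching with edges $i_sj_s$. We show that any other perfect matching $M'$ is heavier. Let $S$ index the edges of $M\setminus M'$.

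For $xy\in M'\setminus M$, the path from $m_x$ to $m_y$ meets $Z_s$ in a piece of length $d(\pi_sm_x,\pi_sm_y)$. Its ends lie in two different sets $Z_s$, so a part of positive length lies in none of them. Thus

$$D_{xy}\ \ge\ r_x+r_y+d(m_x,m_y)\ >\ r_x+r_y+\sum_{s\in S}d(\pi_sm_x,\pi_sm_y).\tag{4}$$

Fix $s\in S$ and follow the alternating cycle of $M\cup M'$ from $i_s$ to $j_s$, avoiding the edge $i_sj_s$. The map $\pi_s$ sends each other set $Z_{s'}$ to a single boundary point of $Z_s$. Hence the $M'$-edges of the cycle project to a walk from $m_{i_s}$ to $m_{j_s}$ that visits a boundary point $z$. The length of this walk is at least

$$d(m_{i_s},z)+d(z,m_{j_s})=D_{i_sj_s}-r_{i_s}-r_{j_s}.$$

Now sum (4) over $M'\setminus M$. The radii cancel, and $M'\setminus M$ is strictly heavier than $M\setminus M'$. □

**Lemma 2** *Any two sets $Z_{ii'}$ and $Z_{jj'}$ are at distance at most $\delta(D)/2$.*

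*Proof* Suppose they are disjoint, and let $z\in Z_{ii'}$ and $z'\in Z_{jj'}$ be their closest points. The path from $m_i$ to $m_j$ passes through $z$ and $z'$. Hence $D_{ij}\ge\varepsilon_i(z)+d(z,z')+\varepsilon_j(z')$, and likewise for $i',j'$. Since $z$ and $z'$ are boundary points, adding the two inequalities gives

$$D_{ij}+D_{i'j'}\ge D_{ii'}+D_{jj'}+2d(z,z').$$

The same bound holds for $D_{ij'}+D_{i'j}$, and the claim follows from (1). □

*Proof of Theorem 1(i)* Subdivide every edge at its midpoint, so that the sets $Z_{ij}$ become subtrees in the graph sense. Let $C$ be an inclusion-minimal subtree that meets all of them. If $C$ has more than one node, each leaf of $C$ is the only point of $C$ in some $Z_{ij}$. The path between two leaves is then the shortest path between the two corresponding sets. By Lemma 2, $C$ has diameter at most $\delta/2$.

Root $C$. Among the sets $Z_{ij}\cap C$, choose one whose top node is deepest, and select that node. Discard all sets containing it, and repeat until none is left. The selected nodes form a center set.

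Any remaining set that meets a chosen set contains its top node and is discarded. So the chosen sets are pairwise disjoint within $C$. Three pairwise intersecting subtrees have a common point, so the corresponding sets $Z_{ij}$ are also disjoint in $T$. By Lemma 1, at most $\kappa$ nodes were selected. □

### 2.2 Solutions Attaining the Bounds

The next lemma produces trees with two separated centers. We use it again in Sections 3 and 4. For classes $i_1,\dots,i_4$, write $D^{pq}=D_{i_pi_q}$.

**Lemma 3** *Let $D$ be metric and let $g$ be an integer with $0\le g\le\delta(D)/2$. There are classes $i_1,\dots,i_4$, nonnegative integers $a_1,\dots,a_4$, and $\theta\in\{0,1\}$ with the following properties, where $L=g+\theta$.*

*(a) $a_1+a_2\ge D^{12}-\theta$, $\ a_3+a_4\ge D^{34}-\theta$, and $a_1,a_3\ge\lfloor D_{\min}/2\rfloor$.*

*(b) Let a tree have nodes $x,y$ at distance $L$. Suppose that each terminal, for some $p$, has class $i_p$ and lies within $a_p$ of $x$ (if $p\le2$) or of $y$ (if $p\ge3$). Then the tree satisfies all bounds.*

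*If all entries of $D$ are even, then $\theta=0$.*

*Proof* Choose $(i_1,i_2,i_3,i_4)$ attaining the maximum in (1). Define $\alpha_1,\dots,\alpha_4$ by

$$2\alpha_1=D^{13}+D^{14}-D^{34}-\delta,\qquad 2\alpha_3=D^{13}-D^{14}+D^{34},$$

together with $\alpha_1+\alpha_2=D^{12}$ and $\alpha_3+\alpha_4=D^{34}$. Then

$$\alpha_p+\alpha_q+\delta/2\le D^{pq}\qquad(p\le2<q).\tag{5}$$

For $p=1$ this holds with equality. For $p=2$ it follows because $D^{13}+D^{24}$ and $D^{14}+D^{23}$ are both at least $D^{12}+D^{34}+\delta$.

Adding the two inequalities (5) that contain $\alpha_1$ gives

$$2\alpha_1\le D^{13}+D^{14}-D^{34}-\delta\le D^{11},$$

where the last step is (1) for the classes $(i_1,i_1,i_3,i_4)$. In the same way, $2\alpha_p\le D^{pp}$ for every $p$. The triangle inequality now gives $\alpha_2\ge D^{12}-D^{11}/2\ge0$, and similarly $\alpha_p\ge0$ for every $p$.

Renumber within the two pairs so that $\alpha_1\ge\alpha_2$ and $\alpha_3\ge\alpha_4$, and put $a_p=\lfloor\alpha_p\rfloor$. Let $\theta=0$ if all $\alpha_p$ are integers, which is the case when $D$ is even, and let $\theta=1$ otherwise. Then (a) holds.

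If $\theta=1$, both numbers of one pair are rounded down strictly. Hence, in either case, (5) gives $a_p+L+a_q\le D^{pq}$ for $p\le2<q$. We also have $a_p+a_q\le D^{pq}$ when $p$ and $q$ belong to the same pair, including $p=q$. This proves (b). □

In the constructions below, a pendant path of length zero means that the node itself is the terminal.

*Proof of Theorem 1(ii)* For the statement on the diameter, assume $\delta>0$ and apply Lemma 3 to $tD$ with $g=\delta(tD)/2$. Join $x$ and $y$ by a path of length $g$. Attach paths of lengths $a_1,a_2$ at $x$ and $a_3,a_4$ at $y$, ending in terminals of classes $i_1,\dots,i_4$. The tree is feasible. The first two terminals meet their bound with equality, so $Z_{i_1i_2}$ lies on the path between them. The same holds for $Z_{i_3i_4}$, and these two paths are at distance $g$.

For the number of centers we use the following theorem of Petrache and Züst [18, Theorem 1.1]. *A finite metric space with an even number of points can be mapped into a tree with real edge lengths so that no distance increases and the minimum weight of a perfect matching is unchanged.*

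Take a list of $2\kappa$ classes with a unique minimum matching $M$. The matrix $D$ defines a metric on its items. For distinct edges $uv,xy\in M$ we have $D_{uv}<D_{ux}+D_{xv}$. Otherwise

$$D_{uy}+D_{xv}\le D_{ux}+D_{xy}+D_{xv}\le D_{uv}+D_{xy},$$

contrary to uniqueness. So, for small $\eta>0$, multiplying all weights outside $M$ by $1-\eta$ gives a metric for which $M$ is still minimum.

Apply the theorem to this metric. We may take the resulting tree $F$ to be finite, with positive edge lengths and with the items placed at nodes. Matched items $u,v$ are at distance exactly $D_{uv}$ in $F$, and $M$ is a minimum matching in $F$. The paths $Q_1,\dots,Q_\kappa$ between matched items are therefore edge-disjoint. Indeed, if two shared an edge, rematching their ends on either side of that edge would be cheaper.

Multiply all lengths by $t$. Round them up or down to integers so that the length of each $Q_s$ is preserved. For large $t$, all lengths stay positive. For each $s$, make a new copy of $Q_s$, join every node of the copy to its original by a unit edge, and delete the original edges of $Q_s$. Place the two terminals of $Q_s$ at the ends of the copy.

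The new unit edges form a forest whose contraction restores the old tree. So the result is a tree. Subdivide it into unit edges and prune nonterminal leaves.

Unmatched terminals $u,v$ are now at distance at most $(1-\eta)tD_{uv}+O(1)$, and matched terminals meet their bounds with equality. For large $t$ the tree is thus feasible for $tD$. Every center set meets each of the $\kappa$ disjoint copies. □

## 3 Layered Graph Formulations

A lower bound requires a definition of a layered model. A *labeling* of a Steiner tree directs it away from some root and gives each arc one of $w$ labels. The label says which copy of the arc is used. The *degree table* has one row for each node of $G$. For each label, this row records how many arcs with that label enter the node and how many leave it.

A *layered model of width $w$* for an instance is a set of degree tables, called *admissible*, such that a Steiner tree is feasible if and only if one of its labelings has an admissible table. The model is *local* if admissibility is a conjunction of conditions on single rows.

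The definition allows arbitrary side constraints on the degrees, including nonlinear constraints and auxiliary variables. It covers the model of [10] and the three-dimensional model of [7]: label each arc by the layers of its two ends. Their cut constraints serve to ensure that the solution is a tree. It does not cover intersections of several layered graphs, such as the two trees model of [7], where an edge uses several copies at once.

Let $w(D)$ be the least width that suffices for all instances with matrix $D$. Define $w_{\rm loc}(D)$ in the same way for local models. When the bounds are scaled by $t$, an ordinary two-dimensional layered graph has width $\Theta(t)$. Each further dimension contributes a factor $t$.

**Theorem 2** *Let $D$ be a fixed metric matrix, and let the integer $t$ tend to infinity.*

*(i) $w(tD)=\Theta(t)$ if $\delta(D)=0$, and $w(tD)=\Theta(t^2)$ otherwise.*

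*(ii) $w_{\rm loc}(tD)=\Theta(t^{\rho(D)})$.*

Part (i) follows from Propositions 1 and 2, and part (ii) from Propositions 3 and 4. Throughout this section, $D$ is metric.

### 3.1 A Three-Dimensional Model for Every Matrix

Take a central tree given by Theorem 1(i). All centers lie within $\delta/4$ of its midpoint, so its length is at most $\kappa\delta/4$. Extend it to a subtree $C$ consisting of whole edges. This adds at most half an edge per center, or one edge if there is only one center. Hence $C$ has at most

$$N=\lfloor\kappa(\delta+2)/4\rfloor+2$$

nodes. Since $C$ meets every $Z_{ii}$ and all leaves of the solution are terminals, every node of the solution is within $H=\lfloor D_{\max}/2\rfloor$ of $C$.

The layered graph has an artificial root $0$ and copies $v_h^p$ for $v\in V$, $1\le p\le N$ and $0\le h\le H$. The copy $v_h^p$ means that $v$ hangs $h$ edges below the $p$-th node of $C$. There are zero-cost arcs $(0,v_0^1)$. For each orientation $(u,v)$ of an edge, there are arcs $(u_0^p,v_0^q)$ for $p<q$ and arcs $(u_h^p,v_{h+1}^p)$ for $h<H$, all of cost $c_{uv}$.

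We use binary arc variables $X$. Let $Y_v^{ph}$ denote their sum over the arcs entering $v_h^p$, and let $z_{pq}$ denote their sum over all arcs $(u_0^p,v_0^q)$. Binary variables $y_i^{ph}$ record the layers used by class $i$. Variables $\ell_{pq}=\ell_{qp}\ge0$, with $\ell_{pp}=0$, bound distances in $C$. Let $\mathrm{in}(W)$ be the set of arcs entering $W$, and put $U=N+2H$. We minimize the cost of $X$ subject to

$$X[\mathrm{in}(W)]\ge Y_v^{ph}\qquad 0\notin W,\ v_h^p\in W,\tag{6}$$

$$\sum_{p,h}Y_v^{ph}\le1\qquad v\in V,\text{ with equality for terminals},\tag{7}$$

$$\sum_vY_v^{p0}\le1\qquad 1\le p\le N,\tag{8}$$

$$Y_v^{ph}\le y_i^{ph}\qquad v\in P_i,\text{ all }i,p,h,\tag{9}$$

$$\ell_{sq}\ge\ell_{sp}+1-U(1-z_{pq})\qquad p,s<q,\tag{10}$$

$$h+\ell_{pq}+h'\le D_{ij}+U(2-y_i^{ph}-y_j^{qh'})\qquad\text{all }i,j,p,q,h,h'.\tag{11}$$

**Proposition 1** *A Steiner tree is feasible if and only if it is the projection of an integer solution of (6)–(11). Consequently, $w(D)\le NH+\binom N2$.*

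*Proof* By (6)–(8), an integer solution projects to a tree containing all terminals, with at most one node in each layer $(p,0)$. Positions increase along the arcs between these layers. By induction on $q$, constraints (10) make $\ell_{sq}$ at least the tree distance between the used positions $s$ and $q$. Terminals in layers $(p,h)$ and $(q,h')$ are thus at distance at most $h+\ell_{pq}+h'$. Feasibility follows from (9) and (11).

Conversely, given a feasible tree, root $C$ and number its nodes so that parents precede children. Assign every node to its copy as described above. Let $y$ indicate the layers actually used. Let $\ell_{pq}$ be the true distance, or zero if a position is unused. Then (6)–(10) hold.

Consider $u\in P_i$ in layer $(p,h)$ and $v\in P_j$ in layer $(q,h')$, and choose $z\in Z_{ij}\cap C$. Then

$$h+\ell_{pq}+h'\le d(u,z)+d(z,v)\le D_{ij}.$$

The remaining constraints (11) hold by the choice of $U$.

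Each arc of $G$ has $NH+\binom N2$ copies. The degree table determines $Y$ and the sums $z_{pq}$. It also determines whether the copies fit together at each node. So this is a layered model of the stated width. □

For the matrix $tD$ we have $H=O(t)$ and $N=O(t)$, and $N=2$ if $\delta=0$. This gives the upper bounds in Theorem 2(i).

### 3.2 Necessity of the Third Dimension

**Proposition 2** *For every integer $g$ with $0\le g\le\delta(D)/2$,*

$$w(D)\ge\tfrac18(g+1)(D_{\min}-2g-7)-1.$$

*The bound holds already for complete graphs in which all nodes are terminals.*

*Proof* We may assume $D_{\min}>2g+7$. Apply Lemma 3 and take a path $x=x_0,\dots,x_L=y$. Attach a path of length $a_2$ at $x$, ending in a terminal of class $i_2$. If $g>0$, also attach a path of length $a_4$ at $y$, ending in a terminal of class $i_4$.

Next attach a *fork* for each pair $(q,h)$ of even integers with

$$0\le q\le g,\qquad 2\le h\le\lfloor D_{\min}/2\rfloor-g-2.$$

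The fork starts at $x_q$ with a handle of $h$ edges and then splits into two paths. The first has length $a_1-q-h$ and ends in a terminal of class $i_1$. The second has length $a_3-(L-q)-h$ and ends in a terminal of class $i_3$. There are at least $(g+1)(D_{\min}-2g-7)/8$ forks.

Every terminal introduced with class $i_p$ is at distance exactly $a_p$ from $x$ (if $p\le2$) or from $y$ (if $p\ge3$). Each remaining node lies on one of these paths, and we give it the class of the corresponding terminal. The tree is feasible by Lemma 3(b). Let $G$ be the complete graph on its nodes, and take an admissible labeling of the tree in a model of width $w$.

All forks, except at most one containing the root, are directed away from the path $x_0,\dots,x_L$. We claim that the last arcs of their handles have distinct labels, which proves the proposition.

Suppose that the last arcs $(u,v)$ and $(u',v')$ of the handles of forks $(q,h)$ and $(q',h')$ have the same label. Replace them by $(u,v')$ and $(u',v)$ with that label. The result is a spanning arborescence with the same degree table, so it must be feasible.

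If $q+h\ne q'+h'$, these numbers differ by at least two. One terminal of class $i_1$ is then at distance at least $a_1+2$ from $x$. Its distance to the end of the pendant path at $x$ is at least $a_1+a_2+2>D^{12}$, a contradiction.

Otherwise $g>0$ and $h-q\ne h'-q'$. The same argument at $y$ gives a distance of at least $a_3+a_4+2>D^{34}$, again a contradiction. □

Applying the proposition to $tD$ with $g=\min\{\lfloor t\delta/2\rfloor,\lfloor tD_{\min}/4\rfloor\}$ completes the proof of Theorem 2(i).

For the 2-DMSTP with $B_1<B_2\le2B_1$, the choice $g=\lfloor(B_2-B_1)/4\rfloor$ gives width $\Omega((B_2-B_1)B_2)$. In this range, the three-dimensional model of [7] therefore has optimal width up to an absolute constant factor.

### 3.3 Local Models

The model of [7], like ours, has distance constraints that couple different nodes. We now determine the width needed when all side constraints are local.

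**Proposition 3** $w_{\rm loc}(D)\le2^{k^2}D_{\max}^{\rho(D)}$.

*Proof* Labels will be vectors in $(\mathbb Z\cup\{-\infty\})^k$. The *items* at a node $v$ are the labels of its outgoing arcs, with multiplicity. If $v\in P_i$, there is one more item, with $0$ in coordinate $i$ and $-\infty$ elsewhere. The conditions on the row of $v$ are:

(L1) Any two items $f,f'$ at $v$ satisfy $f_i+f'_j\le D_{ij}$ for all $i,j$.

(L2) The label of the arc entering $v$, if any, is coordinatewise at least $f+1$ for every item $f$ at $v$.

By (L2), coordinate $i$ of a label bounds the distance from the tail of its arc to every terminal of class $i$ below the arc. Applying (L1) at the nearest common ancestor of two terminals proves feasibility.

Conversely, root a feasible tree anywhere. For an arc $e$, let $I_e$ be the set of classes with a terminal below $e$. Let $J_e$ be the set of classes with a terminal not below $e$. Both sets are nonempty. For $i\in I_e$, let $a_i^e$ be the largest distance from the tail of $e$ to a terminal of class $i$ below $e$. Define

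$$\bar b_j^e=\min_{i\in I_e}(D_{ij}-a_i^e)\quad(j\in J_e),\qquad \bar a_i^e=\min_{j\in J_e}(D_{ij}-\bar b_j^e)\quad(i\in I_e).$$

Then $\bar a_i^e\ge a_i^e\ge1$. By feasibility, each terminal of class $j$ that is not below $e$ lies within $\bar b_j^e$ of the tail. In particular, $\bar b_j^e\ge0$. Label $e$ by $\bar a^e$, extended by $-\infty$ outside $I_e$.

To check (L1), let $e\ne e'$ leave $v$, and take $i\in I_e\subseteq J_{e'}$. For every $j\in I_{e'}\subseteq J_e$ we have $a_j^{e'}\le\bar b_j^e$, and hence $\bar a_i^e+a_j^{e'}\le D_{ij}$. This says that $\bar a_i^e\le\bar b_i^{e'}$, which gives $\bar a_i^e+\bar a_j^{e'}\le D_{ij}$. If $v\in P_j$, then $j\in J_e$, and $\bar b_j^e\ge0$ gives $\bar a_i^e\le D_{ij}$.

To check (L2), let $e$ enter $v$ and let $e'$ leave it. We have $I_{e'}\subseteq I_e$, $J_e\subseteq J_{e'}$, and $a^e\ge a^{e'}+1$ on $I_{e'}$. Hence $\bar b^e\le\bar b^{e'}-1$ on $J_e$, and so $\bar a^e\ge\bar a^{e'}+1$. If $v\in P_i$, the condition for its own item is $\bar a_i^e\ge1$, which holds.

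It remains to count the labels that can occur. Form the bipartite graph between $I_e$ and $J_e$ whose edges are the pairs with $\bar a_i^e+\bar b_j^e=D_{ij}$. Every $i$ has a neighbor by definition. Every $j$ has one too, because an $i$ attaining $\bar b_j^e$ satisfies $a_i^e\le\bar a_i^e\le D_{ij}-\bar b_j^e=a_i^e$.

Choose one edge from each component. The numbers $\bar a_i^e-\frac12$ and $\bar b_j^e+\frac12$ on these edges are positive and satisfy (2). So there are at most $\rho$ components. The label is determined by the graph, for which there are at most $2^{k^2}$ choices, and by one value $\bar a_i^e\in\{1,\dots,D_{\max}\}$ per component. □

**Proposition 4** *For fixed $D$, $w_{\rm loc}(tD)=\Omega(t^{\rho(D)})$.*

*Proof* Take a system (2) with $\nu=\rho$. For $s\ne s'$, the triangle inequality gives

$$a_s-a_{s'}<D_{i_sj_{s'}}-D_{i_{s'}j_{s'}}\le D_{i_si_{s'}},$$

and likewise $b_s-b_{s'}<D_{j_sj_{s'}}$. Choose $\eta>0$ so small that these inequalities, the strict inequalities in (2), and positivity all persist when each $a_s$ changes by at most $\eta$ and $b_s$ changes by the opposite amount.

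The nodes of the instance are terminals $u_s\in P_{i_s}$ and $v_s\in P_{j_s}$, together with a sufficiently long path of nonterminals with middle edge $\{x,y\}$. The graph is complete.

For each integer vector $A$ with $|A_s-ta_s|\le\eta t$, build a tree $T_A$. Attach $u_s$ as a leaf to the $x$-half of the path, at distance $A_s$ from $x$. Attach $v_s$ as a leaf to the $y$-half, at distance $tD_{i_sj_s}-A_s$ from $x$. Prune the unused ends of the path.

The pairs $u_s,v_s$ meet their bounds with equality. We have $d(u_s,u_{s'})=|A_s-A_{s'}|+2$ for $s\ne s'$, and similarly on the other side. By the choice of $\eta$, all these $\Omega(t^\rho)$ trees are feasible for large $t$. Fix an admissible labeling of each.

Suppose that the middle edge has the same direction and label in $T_A$ and $T_{A'}$, where $A_s>A'_s$ for some $s$. Combine the $x$-side of $T_A$ with the $y$-side of $T_{A'}$. Every row of the new degree table comes from an admissible table, so the new table is admissible. But $d(u_s,v_s)>tD_{i_sj_s}$, a contradiction. Hence twice the width is at least the number of trees. □

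This proves Theorem 2(ii). For two levels, a local model still needs only three dimensions. For $k\ge3$ levels it needs $k+1$, although three suffice with general side constraints.

## 4 Computational Complexity

The *excess* of a Steiner tree is the maximum of $d(u,v)-D_{ij}$ over all $i,j$, $u\in P_i$ and $v\in P_j$, including $u=v$. Let $\lambda^*$ be the least excess of a Steiner tree in $G$. An instance is feasible exactly when $\lambda^*\le0$.

**Theorem 3**

*(i) A Steiner tree of excess at most $\lambda^*+\lfloor\delta(D)/2\rfloor$ can be found in polynomial time, even if $D$ is part of the input.*

*(ii) For fixed $D$ and a feasible instance, one can find in polynomial time a Steiner tree of excess at most $\lfloor\delta(D)/2\rfloor$ whose cost is $O(\log n)$ times that of a cheapest feasible tree.*

*(iii) Fix a metric matrix $D$ and an integer $g$ with $1\le g\le\delta(D)/2$ and $D_{\min}\ge4g$. It is NP-hard to distinguish $\lambda^*\le0$ from $\lambda^*\ge g$.*

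**Corollary 1**

*(a) For every fixed symmetric integer matrix with $\delta\ge2$, it is NP-hard to find a Steiner tree of excess less than $\lambda^*+\lfloor\delta/2\rfloor$.*

*(b) Fix a metric matrix with $D_{\min}\ge4$. If $\delta\le1$, feasibility is decidable in polynomial time and the cost is approximable within $O(\log n)$. If $\delta\ge2$, feasibility is NP-complete.*

*Proof* For (a), add a large constant to all entries. This shifts all excesses equally, preserves $\delta$, and makes the matrix metric with $D_{\min}\ge2\delta$. Now apply Theorem 3(iii) with $g=\lfloor\delta/2\rfloor$. For (b), use parts (i) and (ii) if $\delta\le1$, and part (iii) with $g=1$ otherwise. □

### 4.1 Algorithms

*Proof of Theorem 3(i)* A tree of least excess is feasible for the matrix with entries $D_{ij}+\lambda^*$, which has the same defect $\delta$. Let $z$ be the midpoint of a central tree given by Theorem 1(i). Every center is within $\delta/4$ of $z$, so

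$$\varepsilon_i(z)+\varepsilon_j(z)\le D_{ij}+\lambda^*+\delta/2\qquad\text{for all nonempty classes }i,j.$$

Take a shortest path tree of $G$ from $z$. If $z$ is interior to an edge, this tree contains that whole edge. No distance from $z$ increases. After pruning, the tree therefore has excess at most $\lambda^*+\delta/2$, and its excess is an integer.

The point $z$ lies at a multiple of $1/4$ along an edge. We try all $O(|E|)$ such points and return the best tree. □

*Proof of Theorem 3(ii)* Choose $z$ in the same way for a cheapest feasible tree and the matrix $D$. The numbers $R_i=\varepsilon_i(z)$ are nonnegative multiples of $1/4$ with $R_i+R_j\le D_{ij}+\delta/2$. For fixed $D$, only constantly many vectors $R$ have these properties. We enumerate all pairs $(z,R)$.

For each pair, build a directed graph on copies $(v,r)$, where $r$ is a multiple of $1/4$ between $0$ and $\max_iR_i$. Each edge $\{u,v\}$ gives arcs from $(u,r)$ to $(v,r+1)$ and from $(v,r)$ to $(u,r+1)$, of cost $c_{uv}$. A root has a free arc to $(z,0)$ if $z$ is a node. Otherwise it has free arcs to $(v,d(z,v))$ for both ends $v$ of the edge containing $z$. Each $v\in P_i$ has a sink, reached by free arcs from its copies with $r\le R_i$.

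All paths in this graph have a bounded number of arcs. On such graphs, the recursive greedy algorithm of Charikar et al. [3] approximates the directed Steiner tree problem within $O(\log n)$ in polynomial time.

Project its solution to $G$, adding the edge that contains $z$ if $z$ is not a node. In this subgraph, each terminal of class $i$ is within $R_i$ of $z$. A pruned shortest path tree from $z$ thus has excess at most $\lfloor\delta/2\rfloor$. For the correct pair $(z,R)$, its cost is within $O(\log n)$ of the optimum. We return the cheapest tree found. □

### 4.2 Hardness

*Proof of Theorem 3(iii)* We reduce from monotone satisfiability, in which each clause has only positive or only negative literals. This problem is NP-complete [6]. Take two copies of the formula on disjoint sets of variables. Apply Lemma 3, and note that $L\le2g$ and $a_1,a_3\ge2g$.

The graph has nodes $x,y$, one node for each variable, and one for each clause. We add the following internally disjoint paths.

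- A path of length $L$ joins $x$ and $y$.
- Paths of length $g$ join each variable to $x$, to $y$, and to each clause containing it.
- Pendant paths of lengths $a_2$ at $x$ and $a_4$ at $y$ end in terminals of classes $i_2$ and $i_4$.
- At each positive clause, a pendant path of length $a_1-2g$ ends in a terminal of class $i_1$.
- At each negative clause, a pendant path of length $a_3-2g$ ends in a terminal of class $i_3$.

Suppose the formula is satisfiable, and use a satisfying assignment in both copies. Take the path from $x$ to $y$ and all pendant paths. Join true variables to $x$, false variables to $y$, and each clause to one variable that satisfies it. After pruning, this tree is feasible by Lemma 3(b).

Conversely, let $T$ have excess at most $g-1$. It contains all pendant paths. For a positive clause $K$, the bound between its terminal and the terminal attached to $x$ gives

$$a_2+d(x,K)+a_1-2g\le D^{12}+g-1.$$

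By Lemma 3(a), this implies $d(x,K)<2g+L$.

A path from $x$ to $K$ through $y$ has length at least $2g+L$. A path through another clause has length at least $4g\ge2g+L$. Hence the tree path goes from $x$ directly to a variable of $K$, and then directly to $K$. In the same way, each negative clause contains a variable whose direct path to $y$ lies in $T$.

Since $T$ has no cycle, at most one variable has both of its direct paths to $x$ and $y$ in $T$. So one copy of the formula has no such variable. In that copy, set a variable to true exactly when its direct path to $x$ lies in $T$. This assignment satisfies all clauses. □

## 5 Conclusions

The center properties of diameter constrained trees extend to arbitrary pairwise bounds. Uniquely optimal matchings govern the number of centers, and the four-point defect governs the distance between them. For metric matrices, the same defect decides whether a layered model needs two or three dimensions. For every fixed matrix, it also gives the exact additive approximation threshold for the violation. The third dimension introduced in [7] is thus necessary already for two levels and sufficient for any number of classes.

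Three questions remain open. Our results concern the size of models, and we make no claim about the strength of the linear relaxation of (6)–(11); a practical version would probably need stronger forms of (10) and (11). Our lower bounds do not apply to intersections of several layered graphs, whose optimal size is unknown. Finally, the feasibility dichotomy leaves out matrices with $\delta\ge2$ and an entry smaller than four.
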